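\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\tr}{\operatorname{tr}}

\title{A short proof of efficient Hamiltonian and structure\\ learning of Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fanizza, Rouz\'e and Stilck Fran\c{c}a showed that a bounded-degree quadratic Hamiltonian on $m$ bosonic modes can be learned to precision $\eps$ in operator norm from $\cO(\eps^{-2-\gamma}\log m)$ heterodyne measurements of its Gibbs state, for every $\gamma>0$. We give a short proof of this theorem that uses neither their local inversion technique nor perturbation bounds for the matrix logarithm. It rests on two observations about $M=(2V-i\Omega)^{-1}$, where $V$ is the covariance matrix. The rows of $M$ have bounded $\ell_1$ norm, so one linear program recovers $M$ from an entrywise estimate of $V$. The Hamiltonian is an operator mean of $M$ and its complex conjugate, so a relative error in $M$ passes to it unchanged. The protocol does not use the interaction graph. Structure learning therefore follows at once, in time polynomial in $m$ with an absolute exponent. The same tools remove the loss $\gamma$, which was left open, and recover the theorem on learning in trace distance.
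\end{abstract}

\section{Introduction}

Hamiltonian learning asks for the interactions of a quantum system, given copies of its thermal state. For spin systems, efficient algorithms were found in~\cite{AAKS,HKT,BLMT}. Recent ones also find the interaction graph, at high temperature~\cite{LTW} or on lattices~\cite{Ber}. For bosons, the problem was posed and solved for quadratic Hamiltonians by Fanizza, Rouz\'e and Stilck Fran\c{c}a~\cite{FRS}. Their main theorem assumes bounded temperature, squeezing and displacement, and a known graph of bounded degree. It states that $\cO(\eps^{-2-\gamma}\log m)$ heterodyne measurements and polynomial postprocessing determine the Hamiltonian matrix to precision $\eps$. Much has since been learned about tomography of Gaussian states without a graph structure, where polynomially many copies are needed~\cite{CFG,CMMP,Rub}. As far as we know, the original proof of the logarithmic bound has remained the only one.

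That proof estimates $M=(2V-i\Omega)^{-1}$ by inverting submatrices on balls of the graph and stitching the inverses together. It controls the truncation by Schur complements, and the stitching and the noise by two further lemmas. It then passes from $M$ to the Hamiltonian through a perturbation bound for the logarithm of a non-normal matrix, which relies on a set of singular value estimates. An unknown graph requires a second algorithm, which searches over pairs of candidate neighborhoods, and a second analysis.

In this work we change the estimator so that none of these steps is needed. We take \emph{any} approximate inverse of $2\hat V-i\Omega$ with bounded row sums. A one-line identity shows that it is entrywise close to $M$, and shrinking its entries makes it close in operator norm. We then write the Hamiltonian as a monotone and homogeneous function of $M$, which gives the continuity bound without any computation. The complete proof is in Secs.~\ref{sec:cov}--\ref{sec:ham}. Beyond textbook facts on Gaussian states and linear programming, it quotes only a tail bound for the $\chi^2$ distribution.

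The ingredients have the following origins. The idea of estimating $M$ and exploiting its exponential series is from~\cite{FRS}. Up to a change of variable, our integral formula for the Hamiltonian also occurs in~\cite[Sec.~4.2]{FRS}, where it is estimated in norm. We read it instead as a mean in the sense of Kubo and Ando~\cite{KA}. The linear program and its analysis are a complex Hermitian variant of the CLIME estimator of Cai, Liu and Luo~\cite{CLL}, and the shrinkage is the soft thresholding used for covariance matrices in~\cite{RLZ}. We prove each of these facts in the form we need. Our contribution is to notice that together they settle the quantum problem.

\section{Notations and Background}

We follow the conventions of~\cite{FRS}. The operator norm is $\|X\|_\infty$, the entrywise complex conjugate is $\bar X$, and $X\le Y$ means that $Y-X$ is positive semidefinite. We write $|X|_{\max}=\max_{j,k}|X_{jk}|$, likewise for vectors, and $|X|_{\row}=\max_j\sum_k|X_{jk}|$. For Hermitian $X$ and arbitrary $Y$,
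\begin{equation}\label{eq:norms}
|X|_{\max}\le\|X\|_\infty\le|X|_{\row},\qquad |XY|_{\max},\ |YX|_{\max}\le|X|_{\row}\,|Y|_{\max}.
\end{equation}

A system of $m$ modes has quadratures $R=(R_1,\dots,R_{2m})^\intercal$, two per mode, with $[R_j,R_k]=i\Omega_{jk}$ and $\Omega=\bigoplus_{1}^m\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. A real symmetric matrix $H>0$ and a vector $t\in\mathbb R^{2m}$ define the Gaussian state
\[
\rho(t,H)\propto e^{-(R-t)^\intercal H(R-t)} .
\]
Its interaction graph $G$ joins two modes when the corresponding $2\times2$ block of $H$ is nonzero. We use the following standard facts~\cite{Hol,Ser}. The state has mean $t$. There are a real symplectic matrix $S$ and a matrix $D=\operatorname{diag}(d_1,d_1,\dots,d_m,d_m)>0$ such that $H$ and the covariance matrix $V$ are
\begin{equation}\label{eq:will}
H=S^{-\intercal}DS^{-1},\qquad 2V=S\coth(D)S^\intercal .
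\end{equation}
Here $S\Omega S^\intercal=S^\intercal\Omega S=\Omega$ and $\|S^{-1}\|_\infty=\|S\|_\infty\ge1$. Every real symmetric $V$ with $2V-i\Omega>0$ arises in this way. A heterodyne measurement returns a sample of the normal distribution $\mathcal N(t,V+I/2)$.

The learner knows bounds $\|S\|_\infty\le s$ and $0<\bmin\le d_j\le\bmax$, and a bound $\Delta-1$ on the degree of $G$. For $l\ge1$, we denote by $\xi(l)$ a known bound on the number of vertices within distance $l$ of any vertex. We take $\xi(l)=\Delta^l$ in general, and $\xi(l)=gl^r$ when neighborhoods are promised to grow polynomially. We abbreviate
\[
J=i\Omega,\qquad A=2V-J,\qquad M=A^{-1},\qquad \Sigma=2V+I,
\]
\[
a=\frac{2s^2}{1-e^{-2\bmin}},\qquad b=\frac{s^2}{2}\big(e^{2\bmax}-1\big),\qquad h=s^2\bmax .
\]
The matrix $J$ is Hermitian, with $J^2=I$ and $\bar J=-J$. Since $a=s^2(\coth\bmin+1)$, Equation~\eqref{eq:will} gives
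\begin{equation}\label{eq:bounds}
0<S(\coth D-J)S^\intercal=A\le\Sigma\le aI,\qquad H\le hI .
\end{equation}

\subsection{Relation to Gaussian graphical models}

In a classical Gaussian model the Hamiltonian is proportional to the inverse covariance matrix. Methods that invert on neighborhoods rely on conditional independence. This property fails for quantum states, and local inversion was designed to compensate for the failure. The method of~\cite{CLL}, which is among the classical algorithms surveyed in~\cite{FRS}, never uses conditional independence. It needs only an entrywise estimate of a matrix whose inverse has summable, approximately sparse rows. We apply it to the complex matrix $A$, in place of the covariance matrix of the data.

\section{Results}

Throughout, $\eps,\delta,\kappa\in(0,1)$. In Theorems~\ref{th:main}--\ref{th:sharp}, the implied constants depend only on $s,\bmin,\bmax,\Delta$, and on $\gamma,g,r$ where these occur. No bound on $t$ is needed. All protocols use only heterodyne measurements, and their postprocessing is polynomial in $m$ with an absolute exponent.

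We begin with the main theorem of~\cite{FRS}, which is Theorem~3.2 there, made formal in Theorems~4.2 and~4.3. It is stated there for a known graph and attained by a different estimator.

\begin{thm}[Gaussian Hamiltonian learning]\label{th:main}
For every $\gamma>0$, and without knowledge of $G$,
\[
N=\cO\Big(\frac1{\eps^{2+\gamma}}\ln\frac{2m}\delta\Big)
\]
copies of $\rho(t,H)$ yield a real symmetric $\hat H>0$ and a vector $\hat t$ such that $\|\hat H-H\|_\infty\le\eps$ and $|\hat t-t|_{\max}\le\eps$, with probability at least $1-\delta$. If $\xi(l)=gl^r$, then $N=\cO\big(\eps^{-2}\ln^{2r}(2/\eps)\ln(2m/\delta)\big)$ copies suffice.
\end{thm}

Theorem~\ref{th:formal} and Remark~\ref{rem:const} give the dependence on all parameters. The algorithm uses two maps. For $z\in\mathbb C$, let $T_\eta(z)$ be the point of the disc $\{w:|w-z|\le\eta\}$ that is closest to $0$. We apply $T_\eta$ to matrices entrywise, which preserves Hermiticity. For a Hermitian matrix $Y>0$, let
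\begin{equation}\label{eq:Phi}
\Phi(Y)=\int_0^1\Phi_u(Y)\,du,\qquad \Phi_u(Y)=\big(uY^{-1}+(1-u)\bar Y^{-1}\big)^{-1}.
\end{equation}

\begin{algo}[Hamiltonian reconstruction]\label{alg}
The input is an estimate $\hat A$ of $A$ and parameters $L,\zeta,\eps'>0$.
\begin{enumerate}
\item Find any Hermitian $X$ with $|X|_{\row}\le L$ and $|\hat AX-I|_{\max}\le L\zeta$.
\item Set $Y=T_\eta(X)+\eps'I$, where $\eta=2L^2\zeta$.
\item Output $\hat H=\Phi(Y)$.
\end{enumerate}
The algorithm reports failure if there is no such $X$ or if $Y$ is not positive definite.
\end{algo}

\paragraph{Proof sketch:}
We have $M=\frac12(e^{2HJ}-I)J$ with $H$ sparse. Hence the rows of $M$ have $\ell_1$ norm at most a constant $L$, and their tails decay factorially. If $|\hat A-A|_{\max}\le\zeta$, then $M$ solves Step~1, and every solution is within $2L^2\zeta$ of $M$ in each entry. Step~2 suppresses the noise in the many small entries and gives $M\le Y\le(1+\eps/h)M$. Finally, $\Phi$ is monotone and homogeneous with $\Phi(M)=H$, so $H\le\hat H\le(1+\eps/h)H$.

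\medskip
Since $G$ is not an input, it can be read off from $\hat H$. This gives~\cite[Theorem~3.3]{FRS}, where the exponent of $m$ in the running time grew with $\Delta$, $\bmax$ and $1/\kappa$.

\begin{thm}[Learning the graph]\label{th:graph}
Suppose that the block of $H$ on each edge has an entry of modulus at least $\kappa$. For every $\gamma>0$, $N=\cO(\kappa^{-2-\gamma}\ln(2m/\delta))$ copies determine $G$ with probability at least $1-\delta$.
\end{thm}

The last two results are by-products, and the proofs of the first two do not use them. The next one answers the question on precision raised in~\cite[Sec.~3.1]{FRS}. It is obtained by adding one Newton step, as in the de-sparsified precision matrix estimator of Jankov\'a and van de Geer~\cite{JG}.

\begin{thm}[Quadratic scaling in precision]\label{th:sharp}
Without knowledge of $G$, $N=\cO(\eps^{-2}\ln(2m/\delta))$ copies yield a real symmetric $\hat H$ with $\|\hat H-H\|_\infty\le\eps$, with probability at least $1-\delta$. Consequently, Theorem~\ref{th:graph} holds with $\gamma=0$.
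\end{thm}

\begin{thm}[Learning in trace distance]\label{th:trace}
With no assumption on $G$, and with an absolute implied constant,
\[
N=\cO\Big(\big[(1+b)^2(1+\bmax)+ah\big]\,\frac{m\,(m+\ln(1/\delta))}{\eps^2}\Big)
\]
copies of $\rho=\rho(t,H)$ yield a Gaussian state $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\eps$, with probability at least $1-\delta$.
\end{thm}

This implies~\cite[Theorem~3.1]{FRS}, whose bound is cubic in $m$. The rate $m^2/\eps^2$ for heterodyne measurements is due to Chen, Mele, Mele and Preskill~\cite{CMMP}, who assume $V\ge(\frac12+\nu)I$ and also work with relative errors. We include the statement because it follows quickly from the monotonicity of $\Phi$.

\subsection{Comments and future directions}

\begin{itemize}
\item When $G$ is known, local inversion handles only small submatrices, and it may be faster in practice than our linear program. We do not reanalyze that estimator.
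\item Our bounds still grow with $\max_jV_{jj}$ (Remark~\ref{rem:const}). We therefore do not settle the question of~\cite{FRS} on removing the dependence on the condition number.
\item We prove no lower bounds, and the best dependence on $\Delta$ and $\bmax$ remains to be found.
\end{itemize}

\section{Methods}

\subsection{Estimating the covariance matrix}\label{sec:cov}

Measure $N=2n$ copies, and let $\hat t$ be the average of the outcomes. Group the outcomes in pairs and subtract within each pair. This familiar device, also mentioned in~\cite{FRS}, gives independent vectors $W^{(1)},\dots,W^{(n)}\sim\mathcal N(0,\Sigma)$. Set
\[
\hat\Sigma=\frac1n\sum_{\alpha=1}^nW^{(\alpha)}W^{(\alpha)\intercal},\qquad \hat A=\hat\Sigma-I-J,\qquad\text{so that}\quad \hat A-A=\hat\Sigma-\Sigma .
\]

\begin{lem}\label{lem:cov}
For every $\zeta>0$,
\[
\mathbb P\big(|\hat A-A|_{\max}>\zeta\big)\le16m^2e^{-n\min\{1,\,\zeta^2/a^2\}/8},\qquad
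\mathbb P\big(|\hat t-t|_{\max}>\zeta\big)\le4m\,e^{-2n\zeta^2/a}.
\]
\end{lem}

\begin{proof}
We use $\mathbb P(|\chi^2_n/n-1|>x)\le2e^{-nx^2/8}$ for $0<x\le1$~\cite[Ch.~2]{Wai}, with $x=\min\{1,\zeta/a\}$. Write $4W_jW_k=(W_j+W_k)^2-(W_j-W_k)^2$. The variances of $W_j\pm W_k$ add up to at most $4a$. If both empirical second moments have relative error at most $x$, then $|\hat\Sigma_{jk}-\Sigma_{jk}|\le xa\le\zeta$. A union bound over $j,k$ gives the first claim. The second holds because each $\hat t_j-t_j$ is a centered Gaussian of variance at most $a/(4n)$.
\end{proof}

\subsection{Continuity of the Hamiltonian}\label{sec:cont}

For $u\in[0,1]$, let $A_u=uA+(1-u)\bar A=2V+(1-2u)J$, so that $\Phi_u(M)=A_u^{-1}$.

\begin{lem}\label{lem:id}
We have $H=\Phi(M)$. Moreover,
\[
M=\sum_{p\ge1}F_p,\qquad\text{where}\quad F_p=\frac{(2HJ)^pJ}{2\,p!}\quad\text{and}\quad\|F_p\|_\infty\le\frac{s^2(2\bmax)^p}{2\,p!}.
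\]
In particular, $M\le bI$.
\end{lem}

\begin{proof}
Equation~\eqref{eq:will} and the relations $S^{-1}JS^{-\intercal}=J$ and $J^2=I$ give
\[
A_u^{-1}=S^{-\intercal}\big(\coth D+(1-2u)J\big)^{-1}S^{-1},\qquad (HJ)^pJ=S^{-\intercal}(DJ)^pJ\,S^{-1}.
\]
The second formula gives the norm bound. The Hermitian matrices $D$ and $J$ commute, so it suffices to check the two identities on a joint eigenvector, with eigenvalues $d>0$ and $\sigma=\pm1$. There they read
\[
\int_0^1\frac{du}{\coth d+(1-2u)\sigma}=\frac12\ln\frac{\coth d+1}{\coth d-1}=d,\qquad
\frac1{\coth d-\sigma}=\frac{(e^{2d\sigma}-1)\sigma}2 .\qedhere
\]
\end{proof}

The next lemma is the only continuity statement that Theorem~\ref{th:main} requires.

\begin{lem}\label{lem:order}
For $Y>0$, the matrix $\Phi(Y)$ is real, symmetric and positive definite. If $c_1M\le Y\le c_2M$ with $c_1,c_2>0$, then
\[
c_1A_u^{-1}\le\Phi_u(Y)\le c_2A_u^{-1}\qquad\text{and}\qquad c_1H\le\Phi(Y)\le c_2H .
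\]
\end{lem}

\begin{proof}
Each $\Phi_u(Y)$ is positive definite and has conjugate $\Phi_{1-u}(Y)$, which gives the first claim. Conjugation preserves the order of positive matrices and inversion reverses it, so $\Phi_u$ is monotone. Also $\Phi_u(cM)=cA_u^{-1}$. This gives the bounds on $\Phi_u(Y)$, and we integrate them over $u$.
\end{proof}

\subsection{Sparse approximations of $(2V-i\Omega)^{-1}$}\label{sec:sparse}

Define the following numbers, which do not depend on $m$:
\[
\tau(l)=s^2\sum_{p>l}\sqrt{\xi(p)}\,\frac{(2\bmax)^p}{p!},\qquad L=\tau(0).
\]

\begin{lem}\label{lem:rows}
We have $|M|_{\row}\le L/\sqrt2$. For every row $j$, every $\eta>0$ and every $l\ge1$,
\[
\sum_k\min\{\eta,|M_{jk}|\}\le2\xi(l)\eta+\tau(l).
\]
\end{lem}

\begin{proof}
Since $J$ acts within modes, row $j$ of $F_p$ is supported on the modes within distance $p$ of the mode of $j$. It thus has at most $2\xi(p)$ nonzero entries, and the Cauchy--Schwarz inequality gives $|F_p|_{\row}\le\sqrt{2\xi(p)}\,\|F_p\|_\infty$. Summing over $p$ proves the first claim. For the second, bound the summand by $\eta$ on the at most $2\xi(l)$ coordinates within distance $l$. Only the terms $F_p$ with $p>l$ contribute to the other coordinates.
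\end{proof}

If $|z-w|\le\eta$, then $w$ and $T_\eta(z)$ lie in one disc of radius $\eta$, and $|T_\eta(z)|\le|w|$ by definition. Hence
\begin{equation}\label{eq:soft}
|z-w|\le\eta\quad\Longrightarrow\quad|T_\eta(z)-w|\le2\min\{\eta,|w|\}.
\end{equation}

\begin{lem}\label{lem:lp}
Suppose that $|\hat A-A|_{\max}\le\zeta$, and let $\eta=2L^2\zeta$. Then Step~1 of Algorithm~\ref{alg} has a solution, and every solution $X$ satisfies
\[
\|T_\eta(X)-M\|_\infty\le8\xi(l)L^2\zeta+2\tau(l)\qquad\text{for all }l\ge1 .
\]
\end{lem}

\begin{proof}
Since $\hat AM-I=(\hat A-A)M$, the matrix $M$ is a solution, by~\eqref{eq:norms} and Lemma~\ref{lem:rows}. For any solution $X$, the identity
\[
X-M=M(\hat AX-I)-M(\hat A-A)X
\]
and~\eqref{eq:norms} give $|X-M|_{\max}\le L^2\zeta+L^2\zeta=\eta$. By~\eqref{eq:soft} and Lemma~\ref{lem:rows}, we get $|T_\eta(X)-M|_{\row}\le4\xi(l)\eta+2\tau(l)$. This matrix is Hermitian, so the same bound holds for its operator norm.
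\end{proof}

\subsection{Gaussian Hamiltonian learning}\label{sec:ham}

\begin{thm}[Hamiltonian learning, explicit form]\label{th:formal}
Let $K=ah$ and $\eps'=\eps/(2K)$. Let $l\ge1$ be the least integer with $\tau(l)\le\eps'/4$, and let $\zeta=\eps'/(16\xi(l)L^2)$. Then, with an absolute implied constant,
\begin{equation}\label{eq:N}
N=\cO\Big(\frac{a^2K^2L^4\xi(l)^2+a}{\eps^2}\,\ln\frac{2m}\delta\Big)
\end{equation}
copies ensure that, with probability at least $1-\delta$, Algorithm~\ref{alg} returns a real symmetric $\hat H>0$ with $\|\hat H-H\|_\infty\le\eps$, and $|\hat t-t|_{\max}\le\eps$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:cov}, with probability at least $1-\delta$ we have $|\hat t-t|_{\max}\le\eps$ and $|\hat A-A|_{\max}\le\zeta$. Lemma~\ref{lem:lp} then gives $\|T_\eta(X)-M\|_\infty\le\eps'$. Since $I\le aM$ by~\eqref{eq:bounds},
\begin{equation}\label{eq:sandwich}
M\le Y\le M+2\eps'I\le(1+\eps/h)M .
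\end{equation}
Lemma~\ref{lem:order} yields $0\le\hat H-H\le(\eps/h)H\le\eps I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first bound $\xi(l)$ in~\eqref{eq:N}. For every $q\ge1$,
\[
q^l\,\tau(l-1)\le s^2\sum_{p\ge1}\sqrt{\xi(p)}\,\frac{(2q\bmax)^p}{p!}<\infty .
\]
By minimality, either $l=1$ or $\tau(l-1)>\eps'/4$. Hence $q^l=\cO(1/\eps)$ for each fixed $q$. If $\xi(l)=\Delta^l$, the choice $q=\Delta^{2/\gamma}$ gives $\xi(l)^2=\cO(\eps^{-\gamma})$. If $\xi(l)=gl^r$, the choice $q=e$ gives $\xi(l)^2=\cO(\ln^{2r}(2/\eps))$.

For the running time, replace each modulus $|z|$ in Step~1 by $|\operatorname{Re}z|+|\operatorname{Im}z|$, which lies between $|z|$ and $\sqrt2|z|$. The result is a linear program with $\cO(m^2)$ variables and constraints, whose solutions all solve Step~1. The matrix $M$ remains feasible, thanks to the factor $\sqrt2$ in Lemma~\ref{lem:rows}. Step~3 takes two Hermitian diagonalizations, because evaluating the integral~\eqref{eq:Phi} gives
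\[
\Phi(Y)=Y^{1/2}f\big(Y^{1/2}\bar Y^{-1}Y^{1/2}\big)Y^{1/2},\qquad f(x)=\frac{\ln x}{x-1},\quad f(1)=1.\qedhere
\]
\end{proof}

The main theorem is now proved. The following remark serves only to compare constants with~\cite{FRS}.

\begin{rem}[Dependence on the parameters]\label{rem:const}
Theorem~\ref{th:formal} also holds with $K=1+b^2$. To see this, suppose that $M\le Y\le M+2\eps'I$. Put $B=\Phi_u(Y)$, $P=AA_u^{-1}$ and $Q=\bar AA_u^{-1}$, so that $uP+(1-u)Q=I$. Expanding
\[
u(P-Y^{-1}B)^\dagger Y(P-Y^{-1}B)+(1-u)(Q-\bar Y^{-1}B)^\dagger\bar Y(Q-\bar Y^{-1}B)\ge0
\]
gives the first inequality below, which is the variational bound of Anderson and Duffin~\cite{AD}:
\[
B\le uP^\dagger YP+(1-u)Q^\dagger\bar YQ\le A_u^{-1}+2\eps'A_u^{-1}\big(uA^2+(1-u)\bar A^2\big)A_u^{-1}.
\]
Since $(A-\bar A)^2=4I$, the bracket equals $A_u^2+4u(1-u)I\le A_u^2+I$. Also $\|A_u^{-1}\|_\infty\le b$. Integrating over $u$ gives $H\le\Phi(Y)\le H+2\eps'(1+b^2)I$, as required.

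With this choice of $K$, the parameter $\bmin$ enters only through Lemma~\ref{lem:cov}, where $a$ can be any bound on $\max_j(2V_{jj}+1)$. Thus~\eqref{eq:N} is quadratic in $(1-e^{-2\bmin})^{-1}$, like the prefactors in~\cite{FRS}. For $\xi(l)=gl^r$ with $r$ fixed, it is polynomial in $g$, $s$ and $e^{\bmax}$. For general graphs, $L\le s^2e^{2\sqrt\Delta\bmax}$ and we pay $\Delta^{2l}$, with $l$ set by the decay of $(2\sqrt\Delta\bmax)^l/l!$. The bound of~\cite{FRS} pays $\Delta^{4l}$, with $l\ge\lfloor2e\Delta\bmax\rfloor$ set by the decay of $(2\Delta\bmax)^l/l!$.
\end{rem}

\subsection{Learning the graph}\label{sec:graph}

\begin{proof}[Proof of Theorem~\ref{th:graph}]
Apply Theorem~\ref{th:main} with $\eps=\kappa/3$, so that $|\hat H-H|_{\max}\le\kappa/3$. Two distinct modes are then adjacent exactly when their block of $\hat H$ has an entry of modulus greater than $\kappa/2$.
\end{proof}

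\subsection{Quadratic scaling in precision}

We use the sub-exponential norm $\|U\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|U|/c}\le2\}$ and two facts about it~\cite[Secs.~2.7--2.8]{Ver}. A product of two centered Gaussians of variance at most $v$, independent or not, has norm $\cO(v)$. If $\|U\|_{\psi_1}\le\nu$, the average of $n$ independent copies of $U$ differs from $\mathbb EU$ by more than $x$ with probability at most $2\exp(-cn\min\{x^2/\nu^2,x/\nu\})$, for an absolute $c>0$ (Bernstein's inequality). We also note that $M\le bI$ implies $I\le bA_u$, and so
\begin{equation}\label{eq:SigmaA}
\Sigma\le A_u+2I\le(1+2b)A_u .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Run Algorithm~\ref{alg} as in Theorem~\ref{th:formal}, with failure probability $\delta/2$ and precision $\eps_0=\min\{\frac12,h,\sqrt{h\eps/(8\Delta)}\}$. Taking $\gamma=1$ in Theorem~\ref{th:main}, this costs $\cO(\eps^{-3/2}\ln(2m/\delta))$ copies. Condition on an outcome for which~\eqref{eq:sandwich} holds. Put $B_u=\Phi_u(Y)$ and $C_u=A_u^{1/2}B_uA_u^{1/2}$. By Lemma~\ref{lem:order},
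\[
I\le C_u\le(1+\eps_0/h)I\le2I .
\]
Now compute $\hat\Sigma$ from $n$ fresh pairs of copies, and set
\[
\hat A_u=\hat\Sigma-I+(1-2u)J,\qquad \tilde H=\int_0^1\big(2B_u-B_u\hat A_uB_u\big)\,du .
\]
The integrand is Hermitian, and conjugation exchanges $u$ and $1-u$, so $\tilde H$ is real symmetric. From $H=\int_0^1A_u^{-1}du$ and $\hat A_u=A_u+\hat\Sigma-\Sigma$ we get
\[
H-\tilde H=\int_0^1A_u^{-1/2}(I-C_u)^2A_u^{-1/2}\,du+\int_0^1B_u(\hat\Sigma-\Sigma)B_u\,du .
\]
The first integral lies between $0$ and $(\eps_0/h)^2H$, so its entries have modulus at most $\eps_0^2/h\le\eps/(8\Delta)$.

The $(j,k)$ entry of the second is the centered average of $n$ independent copies of the real variable
\[
U=\int_0^1(B_uW)_j\,\overline{(B_uW)_k}\,du,\qquad W\sim\mathcal N(0,\Sigma).
\]
By~\eqref{eq:SigmaA}, $B_u\Sigma B_u\le(1+2b)A_u^{-1/2}C_u^2A_u^{-1/2}\le4b(1+2b)I$. The real and imaginary parts of each $(B_uW)_j$ are therefore centered Gaussians of variance at most $4b(1+2b)$. The triangle inequality gives $\|U\|_{\psi_1}=\cO(b+b^2)$. By Bernstein's inequality and a union bound,
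\[
n=\cO\Big(\Big(1+\frac{\Delta^2(b+b^2)^2}{\eps^2}\Big)\ln\frac{2m}\delta\Big)
\]
pairs make all these entries at most $\eps/(8\Delta)$ in modulus, with probability at least $1-\delta/2$.

Thus $|\tilde H-H|_{\max}\le\eps/(4\Delta)$, and we output $\hat H=T_{\eps/(4\Delta)}(\tilde H)$. By~\eqref{eq:soft}, each row of $\hat H-H$ has at most $2\Delta$ nonzero entries, each of modulus at most $\eps/(2\Delta)$. Hence $\|\hat H-H\|_\infty\le\eps$. The graph is found as in Sec.~\ref{sec:graph}. To compute $\tilde H$, diagonalize $Y^{1/2}\bar Y^{-1}Y^{1/2}$ as before. This leaves $\cO(m^2)$ elementary scalar integrals.
\end{proof}

\subsection{Learning in trace distance}

We use the Wishart bound~\cite[Ch.~6]{Wai}: for $0<x<1$, $n=\cO(x^{-2}(m+\ln(1/\delta)))$ samples give $\pm(\hat\Sigma-\Sigma)\le x\Sigma$ with probability at least $1-\delta/2$. The use of Pinsker's inequality below follows~\cite{FRS}.

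\begin{proof}[Proof of Theorem~\ref{th:trace}]
Let $\theta=\eps/\sqrt{4m(1+\bmax)}\le\frac12$ and $w=\hat t-t$. Apply the Wishart bound with $x=\theta/(1+2b)$, together with~\eqref{eq:SigmaA} and Lemma~\ref{lem:cov}. With the stated $N$ and probability at least $1-\delta$, we obtain
\[
\pm(\hat A-A)\le\theta A,\qquad |w|_{\max}^2\le\frac{\eps^2}{12hm}.
\]
In particular $\hat A>0$, so the real symmetric matrix $\hat V=(\hat A+J)/2$ is the covariance matrix of a state $\hat\rho=\rho(\hat t,\hat H)$. Lemma~\ref{lem:id}, applied to this state, gives $\hat H=\Phi(\hat A^{-1})$. By Lemma~\ref{lem:order}, $H/(1+\theta)\le\hat H\le H/(1-\theta)$, and so $\pm(\hat H-H)\le2\theta H$. Averaging the bound on $\hat A-A$ with its conjugate gives $\pm(V-\hat V)\le\theta V$.

By Pinsker's inequality, $\|\rho-\hat\rho\|_1^2$ is at most the sum of the two relative entropies. The partition functions cancel in this sum, so
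\[
\|\rho-\hat\rho\|_1^2\le\tr\big[(\rho-\hat\rho)(\ln\rho-\ln\hat\rho)\big]=\tr\big[(\hat H-H)(V-\hat V)\big]+w^\intercal(H+\hat H)w .
\]
If $\pm X_1\le P_1$ and $\pm X_2\le P_2$, then $\tr[X_1X_2]\le\tr[P_1P_2]$, as one sees by expanding
\[
\tr[(P_1-X_1)(P_2+X_2)]+\tr[(P_1+X_1)(P_2-X_2)]\ge0 .
\]
The first term is therefore at most
\[
2\theta^2\tr[HV]=2\theta^2\sum_{j=1}^md_j\coth d_j\le2\theta^2m(1+\bmax)=\eps^2/2 .
\]
The second is at most $3h\cdot2m\,|w|_{\max}^2\le\eps^2/2$.
\end{proof}

\end{document}
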